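# Delegative Reinforcement Learning: a short proof by bookkeeping

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kosoy (2019) proved that a reinforcement learner can achieve sublinear regret among traps, without resets, if it may occasionally let an advisor act in its place. We give a short elementary proof of the full theorem. Posterior sampling and its information-theoretic analysis are replaced by a deterministic rule that keeps two numbers for each hypothesis. One limits the delegations the hypothesis can cause, and the other limits the reward it can promise without delivering. The resulting bound is stronger: it holds for each hypothesis separately, and it caps the delegations on every run. For discount $\gamma$, it gives normalized regret $\tilde O((1-\gamma)^{1/3})$ with $O(\ln\frac1{1-\gamma})$ delegations.

## 1 Introduction

The *regret* of a learning agent is the utility it loses by not knowing its environment in advance. Regret need not be small when the environment contains *traps*, states that permanently lower the attainable reward. If one of two unfamiliar actions is ruinous, an agent that experiments may find out which only when it is too late.

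Outside help can remove this obstacle. In *delegative reinforcement learning*, the agent may pass any round to an advisor and watch what it does. The advisor never destroys long-term value, and it acts optimally with probability greater than $\epsilon$. For a finite class of hypotheses, Kosoy (2019) showed that an agent can then approach the optimal utility while rarely delegating. Other work studies different help or different benchmarks. Maillard et al. (2019) let the learner request roll-outs of a policy, while Plaut et al. (2026) and Ebtekar and Cohen (2026) measure regret against mentors.

The only proof of Kosoy's theorem that we know is the original one. It analyzes posterior sampling with a truncated posterior. Since truncation spoils Bayes' rule, it constructs a second process with an imaginary observation that restores the rule. It then compares three families of auxiliary policies, proves two mutual information inequalities, and transfers the result back to the real process.

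The theorem asserts only that a good policy exists, so we may choose one that is easier to analyze. In each episode, every remaining hypothesis bids the reward it expects to earn, and the highest bidder takes control. Any shortfall is added to its *debt*. Each delegation costs it a *ticket*, and its tickets are replenished when the advisor takes its side against another hypothesis. A hypothesis is discarded when its debt is too high or its tickets run out. Counting tickets bounds the delegations, and adding up debts bounds the shortfall. It remains to check that the true hypothesis is rarely discarded and that its bids are high enough. The whole argument concerns one policy in one environment, and its most advanced probabilistic tool is the Azuma–Hoeffding inequality.

Several ingredients are borrowed. From Kosoy we keep the episodes, the test for when to delegate, and the observation that the limiting value is a martingale under safe actions and approximates the discounted value. We reprove what we need of this. Optimism over a finite class of environments appears in Sunehag and Hutter (2012). Azar et al. (2013) discard policies whose rewards fall short of their estimates, assuming that the best policy is unichain. Auctions whose winner pays its bid and collects the reward are used by Baum (1999) and by Oesterheld et al. (2023); our debt is a discounted form of the latter's account. What we add is the ticket rule and the way episodes containing a delegation are charged.

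Section 2 gives the definitions and statements. Appendix A specifies the policy and explains the argument, and Appendix B contains the proofs.

## 2 Results

The setting is that of Kosoy (2019). We write $[N]=\{0,\dots,N-1\}$.

**Definition 1.** A finite *Markov decision process* (MDP) $M=(\mathcal S,\mathcal A,s_0,\mathcal T,\mathcal R)$ has non-empty finite sets of states and actions, an initial state, a transition kernel $\mathcal T(\cdot\mid s,a)$, and a reward function $\mathcal R:\mathcal S\to[0,1]$. A *policy* assigns a distribution on actions to each finite history of states. For $\gamma\in(0,1)$, the *utility* of a trajectory is $(1-\gamma)\sum_{n\ge0}\gamma^n\mathcal R(s_n)$. Let $V_M(s,\gamma)$ be the largest expected utility attainable from $s$, and put

$$Q_M(s,a,\gamma)=(1-\gamma)\mathcal R(s)+\gamma\sum_{s'}\mathcal T(s'\mid s,a)V_M(s',\gamma).$$

The *regret* $\operatorname{Reg}^\pi_M(\gamma)$ is $V_M(s_0,\gamma)$ minus the expected utility of $\pi$.

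We use two textbook facts (Puterman, 1994, Chapters 6 and 10). The first is the Bellman equation $V_M=\max_aQ_M$, which determines $V_M$. The second is Blackwell optimality: for some $\gamma_M<1$, the set $\arg\max_aQ_M(s,a,\gamma)$ is the same for all $\gamma\in(\gamma_M,1)$. We call this set $\mathcal A^\star_M(s)$. On that interval $V_M(s,\cdot)$ is a bounded rational function, so the next definition makes sense.

**Definition 2.** Let $V^0_M$ and $Q^0_M$ be the limits of $V_M$ and $Q_M$ as $\gamma\to1$. For $\gamma>\gamma_M$, put

$$\mathcal A^0_M(s)=\arg\max_aQ^0_M(s,a),\qquad \mathfrak t_M(\gamma)=\max_s\sup_{\theta\in(\gamma,1)}\left|\frac{\mathrm dV_M(s,\theta)}{\mathrm d\theta}\right|.$$

**Definition 3.** An *advisor* $\upsilon$ assigns to each state $s$ a distribution $\upsilon(\cdot\mid s)$ on $\mathcal A$. It is *$\epsilon$-sane* for $M$ if the following hold at every $s$:

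1. $\upsilon(a\mid s)>0$ implies $a\in\mathcal A^0_M(s)$.
2. $\upsilon(a\mid s)>\epsilon$ for some $a\in\mathcal A^\star_M(s)$.

**Definition 4.** The MDP $M[\upsilon]$ is $M$ with an extra action $\bot$, called *delegation*. Taking $\bot$ at $s$ draws an action from $\upsilon(\cdot\mid s)$ and executes it in $M$. The states are pairs $(s,c)$ with reward $\mathcal R(s)$, where $c$ is the advisor's action in the preceding round, or $\bot$ if there was none. We write $D$ for the total number of delegations.

Delegation only executes a random action of $M$. The Bellman equation therefore shows that $M[\upsilon]$ and $M$ have the same optimal value.

For the rest of the paper, fix $\epsilon\in(0,1)$ and $N\ge2$ *hypotheses*. Hypothesis $k\in[N]$ consists of an MDP $M^k=(\mathcal S,\mathcal A,s_0,\mathcal T^k,\mathcal R)$ and an advisor $\upsilon^k$ that is $\epsilon$-sane for it. Fix also $\gamma\in(0,1)$ exceeding every $\gamma_{M^k}$, and write

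$$\alpha=1-\gamma,\qquad L^k=M^k[\upsilon^k],\qquad \mathfrak t_k=\mathfrak t_{M^k}(\gamma),\qquad \bar{\mathfrak t}=\frac1N\sum_k\mathfrak t_k.$$

**Theorem 1** (Kosoy, 2019, Theorem 1). *There is an absolute constant $C$ such that, for every $\eta\in(0,1)$ and every integer $T\ge1$, some policy $\pi^\dagger$ satisfies*

$$\frac1N\sum_k\operatorname{Reg}^{\pi^\dagger}_{L^k}(\gamma)\le C\left(\eta N+\frac{\bar{\mathfrak t}}T+\sqrt{\frac{\alpha T\ln N}{\eta}}+\frac{\alpha T\ln N}{\eta^2}\Big(\frac1\epsilon+|\mathcal A|\Big)\right)\tag{1}$$

*and, for every $K\in\mathbb N$,*

$$\frac1N\sum_k\Pr_{L^k\pi^\dagger}[D>K]\le C\left(\eta N+\frac{\ln N}{K\eta}\Big(\frac1\epsilon+|\mathcal A|\Big)\right).\tag{2}$$

For $K=0$ the right side of (2) is infinite. We obtain Theorem 1, with $C=13$, by choosing $m$ in the following statement.

**Theorem 2.** *For every $\eta>0$ and all integers $T,m\ge1$, there is a deterministic policy $\pi^\dagger$ that delegates at most $2Nm$ times and satisfies, for every $k\in[N]$,*

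$$\operatorname{Reg}^{\pi^\dagger}_{L^k}(\gamma)\le \eta N+\frac{6\mathfrak t_k}{T}+3Nm\alpha T+2Ne^{-\epsilon m}+2e^{-\eta^2/(2\alpha T)}.\tag{3}$$

Tuning Theorem 1 gives regret $O(\alpha^{1/4})$ with about $\alpha^{-1/4}$ delegations (Kosoy, 2019, Corollary 1). Tuning Theorem 2 improves both rates.

**Corollary 1.** *Let $\tau=1+\max_k\mathfrak t_k$, $\Lambda=\ln(N/\alpha)$ and $\rho=(N^2\tau\Lambda\alpha)^{1/3}$. Some deterministic policy delegates at most $6N\Lambda/\epsilon$ times and has regret at most $11\rho+18\rho^2/(N\epsilon)$ in every $L^k$.*

As in the original theorem, the policy depends on $\gamma$.

## A Proof Outline

For each hypothesis $j$ and state $s$, sanity lets us choose $\pi^j(s)\in\mathcal A^\star_{M^j}(s)$ with $\upsilon^j(\pi^j(s)\mid s)>\epsilon$.

Let $s_n\in\mathcal S$ be the state in round $n$, and put $\beta=\gamma^T$. *Episode* $l$ consists of rounds $lT,\dots,lT+T-1$. Its *payoff* and its *credited payoff* are

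$$Y_l=\alpha\sum_{i=0}^{T-1}\gamma^i\mathcal R(s_{lT+i}),\qquad \tilde Y_l=\begin{cases}1-\beta&\text{if episode $l$ contains a delegation,}\\ Y_l&\text{otherwise.}\end{cases}$$

The utility is then $\sum_l\beta^lY_l$. The *bid* $b_j(s)$ is the expected payoff of one episode of $\pi^j$ in $M^j$, started at $s$. Bids and payoffs lie in $[0,1-\beta]$, and $1-\beta\le\alpha T$.

> **The policy $\pi^\dagger$.** Every hypothesis starts *live*, with debt $0$ and a batch of $m$ tickets. Episode $l$ proceeds as follows.
>
> 1. Rank the live hypotheses by their bids $b_j(s_{lT})$, breaking ties by index. Throughout the episode, the *leader* is the highest bidder that is still live. Call the first leader $J_l$.
>
> 2. In each round, with state $s$ and leader $j$, consider the action $a=\pi^j(s)$. A live hypothesis $i$ *objects* if $\upsilon^i(a\mid s)=0$. If nobody objects, take $a$. Otherwise spend one of $j$'s tickets and delegate.
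>    - If the advisor takes $a$, call this an *endorsement*. Discard all objectors and replace $j$'s tickets by a fresh batch of $m$.
>    - If the advisor takes another action and $j$ has no tickets left, discard $j$.
>
> 3. At the end of the episode, add $\beta^l\big(b_{J_l}(s_{lT})-\tilde Y_l\big)$, which may be negative, to the debt of $J_l$. Discard $J_l$ if its debt exceeds $\eta$.
>
> If no hypothesis remains live, take a fixed action of $\mathcal A$ forever.

A leader never objects to its own action, so step 2 always leaves some hypothesis live. The rules are deterministic, so each action is a function of the observed states and advisor actions. Thus $\pi^\dagger$ is a policy in the sense of Definition 1.

Only about $2N$ batches of tickets are ever issued (Proposition 1). The true hypothesis is rarely discarded, because it is often endorsed and its debt has no upward drift (Proposition 2). This is the reason for crediting the maximal payoff after a delegation: a bidder should not be blamed for an episode it did not control. While the true hypothesis is live, all actions are safe, so its bids add up to nearly the optimal value (Proposition 3). The winning bids are at least as high. They exceed the actual utility by at most the total debt, roughly $\eta N$, plus $\alpha T$ for each delegation.

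## B Proof Details

**Proposition 1.** *On every run there are at most $N-1$ endorsements, and $D\le2Nm$.*

*Proof.* An endorsement discards at least one hypothesis and leaves the leader live, so there are at most $N-1$ of them. Including the initial batches, fewer than $2N$ batches are issued. Every delegation spends a ticket. ∎

From now on, fix the true hypothesis $k$. Probabilities refer to $\pi^\dagger$ running in $L^k$. Let $p$ be the probability that $k$ is ever discarded.

We use the Azuma–Hoeffding inequality (Hoeffding, 1963; Azuma, 1967) in its maximal form. Let $(\mathcal F_l)$ be a filtration. Suppose that $X_l$ is $\mathcal F_{l+1}$-measurable, $\mathbb E[X_l\mid\mathcal F_l]\le0$, and $|X_l|\le c_l$ for constants with $\sum_lc_l^2\le v$. Then

$$\Pr\Big[\exists n:\ \sum_{l<n}X_l>\eta\Big]\le e^{-\eta^2/(2v)}.\tag{4}$$

(For $\lambda=\eta/v$, convexity gives $\mathbb E[e^{\lambda X_l}\mid\mathcal F_l]\le\cosh(\lambda c_l)\le e^{\lambda^2c_l^2/2}$. So $\exp\sum_{l<n}(\lambda X_l-\lambda^2c_l^2/2)$ is a nonnegative supermartingale starting at $1$. Stopping it when $\sum_{l<n}X_l$ first exceeds $\eta$ gives (4).)

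**Proposition 2.** $p\le Ne^{-\epsilon m}+e^{-\eta^2/(2\alpha T)}$.

*Proof.* We consider the three ways of being discarded.

*As an objector.* This requires the advisor to take an action of $\upsilon^k$-probability zero, so it almost surely does not happen.

*For lack of tickets.* Whenever $k$ spends a ticket, the proposed action is $\pi^k(s)$. Given the past, it is endorsed with probability greater than $\epsilon$. So, for each $r$, the probability that $k$ uses up its $r$-th batch without an endorsement is at most $(1-\epsilon)^m\le e^{-\epsilon m}$. By Proposition 1, $k$ receives at most $N$ batches. This gives the first term.

*For debt.* Let $X_l$ be the amount added to the debt of $k$ in episode $l$, and let $\mathcal F_l$ be the history at the start of that episode. The event $J_l=k$ is determined by $\mathcal F_l$, and outside it $X_l=0$.

If $J_l=k$, the agent follows $\pi^k$ until the episode's first delegation. Couple the episode with an uninterrupted run of $\pi^k$ in $M^k$ that agrees with it up to that point. The payoff of this run has conditional mean $b_k(s_{lT})$. It equals $\tilde Y_l$ if there is no delegation, and otherwise it is at most $1-\beta=\tilde Y_l$. Hence $\mathbb E[X_l\mid\mathcal F_l]\le0$.

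Also $|X_l|\le c_l:=(1-\beta)\beta^l$, and $\sum_lc_l^2\le1-\beta\le\alpha T$. Now (4) gives the second term. ∎

**Proposition 3.**

$$\sum_{l\ge0}\beta^l\,\mathbb E\,b_k(s_{lT})\ \ge\ V_{M^k}(s_0,\gamma)-p-\frac{3\alpha\mathfrak t_k}{1-\beta}.$$

*Proof.* Write $V=V_{M^k}(\cdot,\gamma)$ and $g=V^0_{M^k}$. The mean value theorem gives $|V-g|\le\alpha\mathfrak t_k$.

Letting the discount tend to $1$ in the definition of $Q$ and in the Bellman equation gives $Q^0_{M^k}(s,a)=\sum_{s'}\mathcal T^k(s'\mid s,a)g(s')$ and $g(s)=\max_aQ^0_{M^k}(s,a)$. The first condition of sanity therefore says that

$$\sum_{s'}\mathcal T^k(s'\mid s,a)\,g(s')=g(s)\qquad\text{whenever }\upsilon^k(a\mid s)>0.\tag{5}$$

Run $\pi^k$ in $M^k$ for $T$ steps from $s$, and call the final state $s'$. Then $\mathbb Eg(s')=g(s)$ by (5). Since $\pi^k$ attains the maximum in the Bellman equation at discount $\gamma$,

$$b_k(s)=V(s)-\beta\,\mathbb EV(s')\ \ge\ (1-\beta)g(s)-2\alpha\mathfrak t_k.\tag{6}$$

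Now return to $\pi^\dagger$. Let $\sigma\le\infty$ be the first round at whose start $k$ is not live. Every action executed before round $\sigma$ has positive $\upsilon^k$-probability, because either the advisor chose it or $k$ did not object to it. By (5), $g(s_{\min(n,\sigma)})$ is a martingale. Since $0\le g\le1$ and $\Pr[\sigma<\infty]=p$, for every $n$ we have

$$\mathbb Eg(s_n)\ \ge\ g(s_0)-p\ \ge\ V(s_0)-\alpha\mathfrak t_k-p.$$

Apply (6) at $s=s_{lT}$, take expectations, and sum with weights $\beta^l$. ∎

*Proof of Theorem 2.* Proposition 1 bounds the delegations. Regret is at most $1$, so for (3) we may assume $\alpha T\le1$. Then $1-\beta\ge1-e^{-\alpha T}\ge\alpha T/2$. Put

$$Z=\sum_{l\ge0}\beta^l\big(b_k(s_{lT})-Y_l\big).$$

Always $Z\le1$, and Proposition 3 gives

$$\operatorname{Reg}^{\pi^\dagger}_{L^k}(\gamma)\le\mathbb EZ+p+6\mathfrak t_k/T.$$

No debt ever exceeds $\eta+\alpha T$: the hypothesis $J_l$ starts episode $l$ with debt at most $\eta$ and is charged at most $\alpha T$. If $k$ is never discarded, every winning bid is at least the bid of $k$. In that case

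$$Z\ \le\ \underbrace{\sum_l\beta^l\big(b_{J_l}(s_{lT})-\tilde Y_l\big)}_{\text{total debt}}+\sum_l\beta^l\big(\tilde Y_l-Y_l\big)\ \le\ N(\eta+\alpha T)+D\alpha T.$$

Hence $\mathbb EZ\le\eta N+3Nm\alpha T+p$. Bounding $2p$ by Proposition 2 gives (3). ∎

*Proof of Theorem 1.* If $\eta N\ge1$, any policy satisfies (1) and (2). Otherwise put $x=1/(\eta N)>1$ and apply Theorem 2 with $m=\lceil\epsilon^{-1}\ln(1/\eta)\rceil$. Since $2\ln N\ge1$,

$$\epsilon m\le\ln N+\ln x+1\le\ln N+x\le3x\ln N,\qquad\text{so}\qquad Nm\le\frac{3\ln N}{\eta\epsilon}.$$

Therefore $\Pr[D>K]\le2Nm/K\le6\ln N/(K\eta\epsilon)$ for every $k$, which implies (2).

In (3), use this bound on $Nm$, together with $e^{-\epsilon m}\le\eta$ and $2e^{-u}\le1/u$ for $u>0$. We get

$$\operatorname{Reg}^{\pi^\dagger}_{L^k}(\gamma)\le3\eta N+\frac{6\mathfrak t_k}T+\frac{9\alpha T\ln N}{\eta\epsilon}+\frac{2\alpha T}{\eta^2}\le3\eta N+\frac{6\mathfrak t_k}T+\frac{13\,\alpha T\ln N}{\eta^2\epsilon}.$$

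Averaging over $k$ gives (1). ∎

*Proof of Corollary 1.* If $\rho\ge1$, a constant policy that never delegates will do. Otherwise apply Theorem 2 with

$$m=\lceil\Lambda/\epsilon\rceil\le3\Lambda/\epsilon,\qquad T=\lceil\tau/\rho\rceil\le2\tau/\rho,\qquad\eta=\sqrt{2\alpha T\Lambda}.$$

Then $D\le6N\Lambda/\epsilon$. The first three terms of (3) are at most $2\rho$, $6\rho$ and $18\rho^2/(N\epsilon)$ respectively. The last two sum to at most $3\alpha\le3\rho^3\le3\rho$. ∎

## References

M. G. Azar, A. Lazaric and E. Brunskill. Regret bounds for reinforcement learning with policy advice. *ECML PKDD*, 2013. arXiv:1305.1027.

K. Azuma. Weighted sums of certain dependent random variables. *Tôhoku Mathematical Journal*, 19:357–367, 1967.

E. B. Baum. Toward a model of intelligence as an economy of agents. *Machine Learning*, 35:155–185, 1999.

A. Ebtekar and M. K. Cohen. Golden Handcuffs make safer AI agents. arXiv:2604.13609, 2026.

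W. Hoeffding. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 58:13–30, 1963.

V. Kosoy. Delegative reinforcement learning: learning to avoid traps with a little help. arXiv:1907.08461, 2019.

O.-A. Maillard, T. Mann, R. Ortner and S. Mannor. Active roll-outs in MDP with irreversible dynamics. HAL preprint hal-02177808, 2019.

C. Oesterheld, A. Demski and V. Conitzer. A theory of bounded inductive rationality. *TARK 2023*, EPTCS 379:421–440, 2023. arXiv:2307.05068.

B. Plaut, J. Liévano-Karim, H. Zhu and S. Russell. Safe learning under irreversible dynamics via asking for help. *Journal of Machine Learning Research*, 27, 2026. arXiv:2502.14043.

M. L. Puterman. *Markov Decision Processes: Discrete Stochastic Dynamic Programming*. Wiley, 1994.

P. Sunehag and M. Hutter. Optimistic agents are asymptotically optimal. arXiv:1210.0077, 2012.
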